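\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\br}[1]{\left\{#1\right\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Regression with Unknown Matching in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with unknown matching asks for a vector $x$ and a permutation $\pi$ that minimize $\norm{Ax-b_\pi}_p$, given an $n\times d$ matrix $A$ and a vector $b$. On worst-case inputs the known algorithms take $n^{\Omega(d)}$ time, even if the optimal cost is zero. A real matrix can in fact have $n^{\Omega(d)}$ zero-cost solutions.

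We prove that this cannot happen when $A$ is rational. For \emph{every} rational matrix of rank $d$, the first $O(8^d\log n)$ power sums of $b$ leave only $(2^d\log n)^{O(d)}$ candidates for $x$. The proof is $2$-adic. It gives a deterministic algorithm that lists all zero-cost solutions in $n(\log n)^{O(1)}$ time for every constant $d$ and $O(\log n)$-bit entries, and it shows that the zero-cost problem is fixed-parameter tractable in $d$. The algorithm extends to outliers and to small noise.

On a stream, two passes and polylogarithmic memory suffice, whereas one pass requires $n^{1-O(1/d)}$ bits.
\end{abstract}

\section{Introduction}
The input to linear regression is a matrix $A=(a_1\mid\cdots\mid a_n)^T$ with $n\gg d$ rows of dimension $d$, and a vector $b=(b_1,\dots,b_n)^T$ of responses. Normally we know that $b_i$ belongs to $a_i$. This information is lost when records are anonymized, when messages carry no sender identity, or when two unlabeled point sets are to be aligned. The matching then becomes part of the optimization:
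\begin{equation}\label{eq:main}
\min_{x,\pi}\norm{Ax-b_\pi}_p,\qquad b_\pi=(b_{\pi(1)},\dots,b_{\pi(n)})^T,
\end{equation}
where $\pi$ ranges over all permutations.

Jubran, Cohn and Feldman~\cite{JCF} studied~\eqref{eq:main} over unit vectors $x$. For a known matching they approximate the minimum in $O(n\log n)$ time, also on streams. For an unknown matching their running time is $n^{O(d)}$. They asked for near-linear time and streaming algorithms in this case.

An approximation algorithm with any finite factor must return a zero-cost solution whenever there is one. The first obstacle is therefore the noiseless problem,
\begin{equation}\label{eq:exact}
\text{find $x$ and $\pi$ such that } Ax=b_\pi .
\end{equation}
If $k$ of the responses are corrupted or missing, it becomes
\begin{equation}\label{eq:outliers}
\text{find $x$ and $\pi$ such that } a_i^Tx=b_{\pi(i)} \text{ for at least $n-k$ indices $i$.}
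\end{equation}

Problem~\eqref{eq:exact} can be solved by fixing $d$ independent rows and trying all $n^d$ choices of their responses. Some search of this kind looks unavoidable. If the rows are the vertices of $d/2$ regular polygons in orthogonal planes, then each polygon can be rotated separately, which gives $(2n/d)^{d/2}$ solutions.

This example uses irrational numbers. We show that no rational matrix behaves in this way, however degenerate it is. For constant $d$, the number of solutions is polylogarithmic in $n$, and a short list that contains them all can be computed from low-order moments of the data. Since the moments do not depend on the matching, they can be gathered in one scan.

\section{Related Work}
Problem~\eqref{eq:main} is also called \emph{shuffled regression}, \emph{regression without correspondence}, or \emph{unlabeled sensing}~\cite{UHV}. When $d$ is part of the input, even~\eqref{eq:exact} is NP-hard~\cite{PWC}, and strongly so~\cite{HSS}. For $d=1$ it is solved by sorting.

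\paragraph{Worst-case algorithms.} Hsu, Shi and Sun~\cite{HSS} give a $(1+\varepsilon)$-approximation for least squares in $(n/\varepsilon)^{O(d)}$ time. The algorithm of~\cite{JCF} handles the unit-norm constraint and many losses in $n^{O(d)}$ time. Search methods for outliers and branch-and-bound methods appear in~\cite{NV,PT}. We know of no earlier algorithm for~\eqref{eq:exact} that works for every matrix and runs in $f(d)\,n^{o(d)}$ time.

\paragraph{Random and generic matrices.} For Gaussian $A$, lattice reduction solves~\eqref{eq:exact} in polynomial time~\cite{HSS}. The idea of eliminating $\pi$ by comparing the power sums of $Ax$ and $b$ is due to~\cite{APZ,SCS}. The closest result to ours is by Tsakiris et al.~\cite{TPCKSC}. They prove that for \emph{generic} $A$ the first $d$ power sums leave at most $d!$ candidates; see also~\cite{LLTZ}. Structured matrices need not be generic. For instance, if the rows come in opposite pairs then all odd power sums vanish identically. Observation~\ref{obs:limits} shows that, without genericity, no number of power sums that depends only on $d$ is enough.

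\paragraph{Techniques.} Arkhipov and Karatsuba~\cite{AK} discovered that vanishing power sums of $p$-adic integers force the number of units among them to be divisible by a high power of $p$; see also~\cite{LM}. Our main lemma builds on their idea. The numbers that arise here need not lie in $\Q_2$, or in an extension of bounded degree. We show that it is enough for them to generate an additive group of bounded rank. In a similar spirit, Gardner and Gritzmann~\cite{GG} used valuations to separate lattice polygons from regular ones in discrete tomography.

We handle outliers through quotients of characteristic polynomials, as in set reconciliation~\cite{MTZ}, and noise through a rounding in the style of Frank and Tardos~\cite{FT}. The lower bound uses small point sets with many equal projections, whose existence by counting is known~\cite{AL}.

\section{Paper Overview}
Section~\ref{sec:contrib} summarizes the results, and Section~\ref{sec:prelim} fixes notation and quotes the tools that we use. Section~\ref{sec:exact} solves~\eqref{eq:exact} and~\eqref{eq:outliers}. Noise is treated in Section~\ref{sec:noise} and streams in Section~\ref{sec:stream}. Section~\ref{sec:conclude} lists the remaining questions. All proofs are in the appendix.

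\section{Our Contribution}\label{sec:contrib}
\paragraph{Few solutions.} A rational $d$-dimensional subspace of $\R^n$ contains at most $(4\cdot 8^d\lceil\log 2n\rceil)^d$ rearrangements of any given vector (Corollary~\ref{cor:count}).

\paragraph{Near-linear time.} For $B$-bit integer inputs, all solutions $x$ of~\eqref{eq:exact} can be listed in
\[
n\,(2^d\log n)^{O(d)}B^{O(1)}\ \le\ 2^{O(d^2)}\,n^{1+o(1)}B^{O(1)}
\]
bit operations (Theorem~\ref{thm:time}). The exponent of $n$ thus drops from $\Theta(d)$ to $1+o(1)$, and the time remains polynomial up to $d=O(\sqrt{\log n})$. Because all solutions are listed, a constraint such as $\norm{x}_2=1$ is imposed by filtering the list.

\paragraph{Outliers and noise.} The same theorem allows $k$ outliers, at an extra factor of $(k+1)^{O(d)}$. For noisy responses, we list in near-linear time a few matchings that include the optimal one, provided that the noise is polynomially smaller than the gaps between responses. At arbitrary noise we get a polynomial approximation factor only (Theorem~\ref{thm:noise}).

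\paragraph{Streaming.} With polylogarithmic memory, two passes solve~\eqref{eq:exact}, and for $d\ge8$ one pass does not (Theorems~\ref{thm:two} and~\ref{thm:one}). The lower bound applies to every finite-factor approximation of~\eqref{eq:main}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
Problem & Guarantee & Resources & Theorem\\ \hline
No noise, \eqref{eq:exact} & all solutions & $n(\log n)^{O(d)}$ time & \ref{thm:time}\\
$k\ge1$ outliers, \eqref{eq:outliers} & all solutions & $n(k\log n)^{O(d)}$ time & \ref{thm:time}\\
Small noise, \eqref{eq:main} & short list with the optimal $\pi$ & $n(\log n)^{O(d)}$ time & \ref{thm:noise}\\
Two passes, \eqref{eq:exact} & all solutions & $(\log n)^{O(d)}$ bits & \ref{thm:two}\\
One pass, \eqref{eq:exact}, $d\ge8$ & lower bound & $\Omega(n^{1-12/(d+5)})$ bits & \ref{thm:one}\\ \hline
\end{tabular}
\caption{Results for constant $d$ and entries of $O(\log n)$ bits.}
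\end{table}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.} We write $[n]=\br{1,\dots,n}$ and assume $n\ge2$ and $0\le k<n$. Logarithms are to base $2$. Running times count bit operations. Fixed-point inputs can be treated as integers, since scaling $A$ and $b$ together preserves the solutions. For a complex vector $y$, let
\[
s_j(y)=\sum_i y_i^j,\qquad E_y(t)=\prod_i(1-y_it).
\]
These are related by Newton's identities, in the form
\begin{equation}\label{eq:newton}
-t\,E_y'(t)/E_y(t)=\sum_{j\ge1}s_j(y)\,t^j .
\end{equation}

\begin{definition}
A vector $x$ is a \emph{$k$-fit} of $(A,b)$ if it satisfies~\eqref{eq:outliers} for some permutation $\pi$. The matrix $A$ is \emph{$k$-robust} if every $n-k$ of its rows have rank $d$.
\end{definition}

The $0$-fits are the solutions of~\eqref{eq:exact}, and $0$-robust means rank $d$. Robustness is necessary for a finite bound on the number of $k$-fits, since otherwise $b=0$ has a whole line of them.

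We use three published results.

\begin{fact}[B\'ezout inequality~\cite{Heintz}]\label{fact:bezout}
If a family of polynomials of degree at most $D$ has finitely many common zeros in $\C^d$, then it has at most $D^d$.
\end{fact}

\begin{fact}[{\cite[Chapters 12--13]{BPR}, \cite{LLL}}]\label{fact:solve}
Let $F\in\Z[x_1,\dots,x_d]$ have degree at most $D$, where $D\ge 2$, coefficients of $\tau$ bits, and finitely many real zeros. Its rational zeros can be listed in $(D^d\tau)^{O(1)}$ time.
\end{fact}
Here~\cite{BPR} computes a univariate representation of a point in every connected component of the real zero set. Factoring the univariate polynomials~\cite{LLL} identifies the rational points.

\begin{fact}[{\cite[Proposition 1.39]{LLL}}]\label{fact:lll}
Given rationals $\beta_1,\dots,\beta_r$ and $\varepsilon\in(0,1)$, one can find in polynomial time an integer $1\le q\le 2^{r(r+1)/4}\varepsilon^{-r}$ such that every $q\beta_i$ is within $\varepsilon$ of an integer.
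\end{fact}

\section{Regression without Noise}\label{sec:exact}
Every $0$-fit satisfies $s_j(Ax)=s_j(b)$ for all $j$. Suppose that the first $m$ of these equations have infinitely many solutions. Then they have a solution at infinity: a nonzero complex vector $u$ with $s_1(Au)=\cdots=s_m(Au)=0$. For the regular $n$-gon, the entries of $Au$ are the $n$th roots of unity, and this happens for every $m<n$.

If $A$ is rational, the entries of $Au$ span a space of dimension at most $d$ over $\Q$, whatever $u$ is. The next lemma says that such numbers cannot have a long run of vanishing power sums. The vectors $y$ and $z$ account for outliers and are absent when $k=0$.

\begin{lemma}\label{lem:main}
Let $\alpha\in\C^n$ be a vector whose entries span a $\Q$-vector space of dimension at most $d$, and let $y,z\in\C^k$. If
\[
s_j(\alpha)+s_j(z)=s_j(y)\qquad\text{for all } 1\le j\le 4(2^d+3k)^3\lceil\log 2n\rceil,
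\]
then $\alpha$ has at most $k$ nonzero entries.
\end{lemma}
\begin{proof} Appendix~\ref{app:lemma}. \end{proof}

\paragraph{Intuition.} Let $k=0$. There is an integer polynomial $P$ of degree below $2J$, with no constant term, such that $P(t)\bmod 2^J$ is $1$ for odd integers $t$ and $0$ for even ones. For integer entries, $\sum_iP(\alpha_i)$ therefore counts the odd entries modulo $2^J$. Vanishing power sums make this count divisible by $2^J$, so it is zero once $2^J>n$. For complex entries we replace parity by a $2$-adic valuation. A group of rank $d$ has only $2^d$ classes modulo $2$, so the entries form at most $2^d$ clusters. A polynomial of low degree can still tell the large clusters from the small ones.

\subsection{A small set of candidates}
From now on,
\begin{equation}\label{eq:m}
m=4(2^d+3k)^3\lceil\log 2n\rceil+k .
\end{equation}

\begin{definition}\label{def:Z}
The \emph{candidate set} $Z$ consists of all $x\in\C^d$ for which there are $g,h\in\C[t]$ of degree at most $k$, not both zero, with
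\begin{equation}\label{eq:pade}
g(t)\,E_{Ax}(t)\equiv h(t)\,E_b(t)\pmod{t^{m+1}}.
\end{equation}
\end{definition}
For $k=0$, condition~\eqref{eq:pade} says that $Ax$ and $b$ have the same first $m$ power sums.

\begin{theorem}\label{thm:finite}
Let $A\in\Q^{n\times d}$ be $k$-robust and let $b\in\C^n$. Then $Z$ contains every $k$-fit of $(A,b)$, and $|Z|\le((k+1)m)^d$.
\end{theorem}
\begin{proof} Appendix~\ref{app:finite}. \end{proof}

Taking $k=0$, with a basis of the subspace as the columns of $A$, gives the following.

\begin{corollary}\label{cor:count}
A subspace of $\R^n$ with a basis of $d$ rational vectors contains at most $(4\cdot8^d\lceil\log 2n\rceil)^d$ distinct rearrangements of any $b\in\R^n$.
\end{corollary}
The bound does not depend on the size of the numerators and denominators.

\subsection{Computing the candidates}
Let $M(x)$ be the $(m+1)\times(2k+2)$ matrix whose columns list the coefficients, up to $t^m$, of $t^jE_{Ax}(t)$ and $t^jE_b(t)$ for $0\le j\le k$. Then $x\in Z$ exactly when the columns of $M(x)$ are dependent.

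\begin{algorithm}[h]
\caption{\textsc{All-Fits}$(A,b,k)$}\label{alg:fits}
\KwIn{A $k$-robust matrix $A\in\Z^{n\times d}$ and a vector $b\in\Z^n$.}
\KwOut{All $k$-fits of $(A,b)$.}
Sum every monomial of degree at most $m$ over the rows of $A$, and compute $s_1(b),\dots,s_m(b)$\;
Form $s_1(Ax),\dots,s_m(Ax)$ as polynomials in $x$, and obtain $M(x)$ from~\eqref{eq:newton}\;
$X\gets$ the rational zeros of $F(x)=\det\bigl(M(x)^TM(x)\bigr)$\;
\Return every $x\in X$ for which the multisets $Ax$ and $b$ share at least $n-k$ elements\;
\end{algorithm}

\paragraph{Overview of Algorithm~\ref{alg:fits}.} Line 1 compresses the input into $m^{O(d)}$ moments. Lines 2--3 solve a polynomial system whose size is polylogarithmic in $n$ for constant $d$ and $k$. Line 4 tests each candidate by sorting, which also produces its matching.

\begin{theorem}\label{thm:time}
Let $A\in\Z^{n\times d}$ be $k$-robust and let $b\in\Z^n$, with entries of at most $B$ bits. Algorithm~\ref{alg:fits} is deterministic, returns all $k$-fits of $(A,b)$, and runs in
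\[
n\cdot\bigl((2^d+k)\log n\bigr)^{O(d)}\cdot B^{O(1)}
\]
time.
\end{theorem}
\begin{proof} Appendix~\ref{app:time}. \end{proof}

For $k=0$ the rank assumption loses nothing. If $A$ has lower rank, run the algorithm on a column basis to find every rearrangement $b_\pi$ in the column space. Each system $Ax=b_\pi$ then has a unit solution exactly when its least-norm solution has norm at most $1$.

\subsection{Limits of the method}
Rationality is necessary, and the number of power sums must be at least $(\log n)^{1/2-o(1)}$.

\begin{observation}\label{obs:limits}
(i) For even $d$ and $n=qd/2$ with $q\ge3$, there is a real instance of rank $d$ with at least $q^{d/2}$ unit $0$-fits.

(ii) For every $r\ge2$ there is a matrix $A\in\Q^{n\times2}$ of rank $2$, with $\log n=O(r^2\log r)$, such that $s_1(Ax),\dots,s_r(Ax)$ are constant on the unit circle.
\end{observation}
\begin{proof} Appendix~\ref{app:limits}. \end{proof}
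The rows in (ii) form a rational design on the circle; see~\cite{CXX} for general existence results on such designs.

\section{Handling Noise}\label{sec:noise}
Responses are usually rounded, so $b$ is only close to a rearrangement of $Ax$. We can repair it without knowing the matching. In this section $k=0$, and $A\in\Z^{n\times d}$ has rank $d$ and entries of absolute value at most an integer $H\le2^B$. The entries of $b$ are multiples of $2^{-B}$ of absolute value at most $2^B$.

\begin{lemma}\label{lem:round}
There is $\Gamma_0=(2dH)^{O(d^3)}$ and a deterministic procedure with the following behavior. Given $b$ and a rational $\delta>0$ of $\tau$ bits, it runs in $n(dB\tau)^{O(1)}$ time. It either fails, or returns a vector $b'$ with $\norm{b'-b}_\infty\le\Gamma_0\delta$, given as a rational multiple of an integer vector with $(dB\tau)^{O(1)}$-bit entries. For all $x\in\R^d$ and $\pi$ with $\norm{Ax-b_\pi}_\infty\le\delta$, the procedure does not fail and $b'_\pi$ lies in the column space of $A$.
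\end{lemma}
\begin{proof} Appendix~\ref{app:round}. \end{proof}

Running Algorithm~\ref{alg:fits} on the repaired responses, for a geometric sequence of values of $\delta$, gives a guarantee for the constrained problem of~\cite{JCF}. Unit vectors are represented by rational vectors in the same direction.

\begin{theorem}\label{thm:noise}
There is $\Gamma=(2dH)^{O(d^3)}$ such that, in $n(2^d\log n)^{O(d)}B^{O(1)}$ time, one can list $(2^d\log n)^{O(d)}B$ pairs of a unit vector and a permutation with the following property. Let $x^*$ be any unit vector, $\pi^*$ any permutation, and $\delta^*=\norm{Ax^*-b_{\pi^*}}_\infty$. Then some listed pair $(\hat x,\hat\pi)$ satisfies:
\begin{enumerate}
\item[(i)] $\norm{\hat x-x^*}_2\le\Gamma\delta^*$ and $\norm{A\hat x-b_{\hat\pi}}_\infty\le\Gamma\delta^*$.
\item[(ii)] If every two entries of $b$ differ by more than $2\Gamma\delta^*$, then $\hat\pi=\pi^*$.
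\end{enumerate}
\end{theorem}
\begin{proof} Appendix~\ref{app:noise}. \end{proof}

Take $(x^*,\pi^*)$ to be optimal for~\eqref{eq:main} over unit vectors. By (i), the listed pair of least $\ell_\infty$ cost is an $n^{1/p}\Gamma$-approximation for every $p>0$, whatever the precision of $b$. Under the condition in (ii), the problem reduces to one known-matching instance per listed pair. The factor of any known-matching algorithm, such as that of~\cite{JCF}, then carries over.

\section{Streaming}\label{sec:stream}
Rows and responses now arrive in arbitrary order, $n$ is known, and the output is $x$ alone. The moments in Line 1 of Algorithm~\ref{alg:fits} are sums over the items. They can therefore be merged across machines and updated under deletions. Only Line 4 needs to see the data again.

\begin{theorem}\label{thm:two}
For inputs as in Theorem~\ref{thm:time}, $((2^d+k)\log n)^{O(d)}B^{O(1)}$ bits of memory suffice for both of the following.
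\begin{enumerate}
\item[(i)] One deterministic pass computes at most $((k+1)m)^d$ vectors that include all $k$-fits.
\item[(ii)] A second pass identifies the $k$-fits among them, with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}
\begin{proof} Appendix~\ref{app:two}. \end{proof}

Although one pass produces a short list, choosing from that list within the same pass takes polynomial memory, with an exponent that tends to $1$ as $d$ grows.

\begin{theorem}\label{thm:one}
Fix $d\ge8$. Consider integer instances of rank $d$ with $O(\log n)$-bit entries that have exactly one $0$-fit, which is a unit vector. Any randomized one-pass algorithm that finds it with probability at least $2/3$ uses $\Omega(n^{1-12/(d+5)})$ bits.
\end{theorem}
\begin{proof} Appendix~\ref{app:one}. \end{proof}

\section{Conclusion and Open Problems}\label{sec:conclude}
In constant dimension, noiseless regression with unknown matching takes near-linear time on every integer input, and two passes in small memory. This answers the question of~\cite{JCF} at zero cost, and rules out one-pass approximations in polylogarithmic memory for $d\ge8$. We do not obtain a constant factor in near-linear time at arbitrary noise. The results are asymptotic: the constants in~\eqref{eq:m} are large, and we report no experiments.

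Three questions about the exact problem remain. (i) Can $2^{O(d^2)}$ be replaced by $d^{O(d)}$? The identity matrix already has $d!$ solutions. (ii) For constant $d$, where between $(\log n)^{1/2-o(1)}$ and $O(\log n)$ does the required number of power sums lie? (iii) What is the right dependence on $n$ in Corollary~\ref{cor:count}?

\appendix

\section{Regression without Noise}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}
Put
\[
K=2^d+3k,\qquad \ell=\lceil\log 2n\rceil,\qquad \gamma=\frac1{2K^2},\qquad J=2K^2\ell .
\]
By an \emph{entry} we mean an entry of $\alpha$, $y$ or $z$. The entries generate a finitely generated field of characteristic zero, which embeds in the algebraic closure of $\Q_2$. This field therefore has a valuation $v$, with values in $\R\cup\br{\infty}$, that extends the $2$-adic valuation of $\Q$. Thus $v(2)=1$, $v(t)=\infty$ only for $t=0$, $v(st)=v(s)+v(t)$, and
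\[
v(s+t)\ge\min\br{v(s),v(t)},\quad\text{with equality if } v(s)\ne v(t).
\]

Suppose that $\alpha$ has more than $k$ nonzero entries. Order its entries so that $v(\alpha_1)\le\cdots\le v(\alpha_n)$. The hypotheses are preserved if all entries are divided by $\alpha_{k+1}\neq0$, so we may assume $v(\alpha_{k+1})=0$.

\paragraph{Step 1: few centers.} Let $\Lambda$ be the additive group generated by $\alpha_{k+1},\dots,\alpha_n$. It is free of rank at most $d$, so $|\Lambda/2\Lambda|\le2^d$. We have $v\ge0$ on $\Lambda$ and $v\ge1$ on $2\Lambda$.

Form a set $C$ of \emph{centers} as follows. Take $\alpha_1,\dots,\alpha_k$, all entries of $y$ and $z$, and one of $\alpha_{k+1},\dots,\alpha_n$ from each class modulo $2\Lambda$ that they occupy. Then $|C|\le K$, and every entry $t\notin C$ satisfies
\begin{equation}\label{eq:center}
v(t)\ge0\quad\text{and}\quad v(t-c_t)\ge1\ \text{ for some } c_t\in C .
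\end{equation}
The center in the class of $\alpha_{k+1}$ has valuation $0$.

\paragraph{Step 2: a gap.} At most $K-1$ centers have positive valuation. So one of the $K$ intervals $(i\gamma,(i+1)\gamma]$, for $0\le i<K$, contains the valuation of no center. Call it $(w,w+\gamma]$, and note that $w\ge0$ and $w+\gamma\le1/(2K)$. By~\eqref{eq:center}, an entry $t\notin C$ with $v(t)<1$ has $v(t)=v(c_t)$. Hence the interval contains the valuation of no entry at all.

Call an entry \emph{large} if its valuation is at most $w$, and \emph{small} if it exceeds $w+\gamma$. The entries $\alpha_1,\dots,\alpha_{k+1}$ are large, and zero entries are small.

\paragraph{Step 3: a weak separator.} Let
\[
L(t)=\prod_{c\in C,\ c\text{ large}}\Bigl(1-\frac tc\Bigr).
\]
Then $\deg L\le K$ and $L(0)=1$. We claim that
\begin{equation}\label{eq:weak}
v(L(t)-1)\ge\gamma\ \text{ for small entries } t,\qquad v(L(t))\ge\gamma\ \text{ for large entries } t .
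\end{equation}
There are three cases.
\begin{itemize}
\item If $t$ is small, then $v(t/c)>\gamma$ for every large $c$. Expanding the product gives the first inequality.
\item If $t$ is large and $t\in C$, then $L(t)=0$.
\item If $t$ is large and $t\notin C$, then $c_t$ is large, and $v(1-t/c_t)=v(c_t-t)-v(c_t)\ge1-w$. Every other factor has valuation at least $\min\br{0,v(t)-v(c)}\ge-w$. Hence $v(L(t))\ge1-Kw\ge1/2\ge\gamma$.
\end{itemize}
In particular, $v(L(t))\ge0$ for every entry $t$.

\paragraph{Step 4: amplification.} Let
\[
\Phi(s)=(1-s)^J\sum_{i=0}^{J-1}\binom{J-1+i}{i}s^i .
\]
The sum is the power series of $(1-s)^{-J}$ truncated before $s^J$. Therefore, in $\Z[s]$, the polynomial $\Phi-1$ is divisible by $s^J$, and $\Phi$ is divisible by $(1-s)^J$. Put $P(t)=\Phi(L(t))$. Since $J\gamma=\ell$, it follows from~\eqref{eq:weak} that
\begin{equation}\label{eq:strong}
v(P(t))\ge\ell\ \text{ for small entries } t,\qquad v(P(t)-1)\ge\ell\ \text{ for large entries } t .
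\end{equation}

\paragraph{Step 5: counting.} We have $P(0)=\Phi(1)=0$ and $\deg P<2JK=4K^3\ell$. The hypothesis on the power sums thus gives
\[
\sum_iP(\alpha_i)+\sum_iP(z_i)-\sum_iP(y_i)=0 .
\]
Let $T$ be the number of large entries of $\alpha$ and $z$ minus the number of large entries of $y$, counted with multiplicity. By~\eqref{eq:strong}, $v(T)\ge\ell$, so $2^\ell$ divides the integer $T$. But $T\ge(k+1)-k=1$ and $T\le n+k<2n\le2^\ell$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\paragraph{Every $k$-fit is a candidate.} Let $x$ be a $k$-fit and choose $n-k$ matched pairs. Let $y\in\C^k$ list the remaining entries of $Ax$, and let $z\in\C^k$ list the remaining entries of $b$. Then
\begin{equation}\label{eq:identity}
E_z\,E_{Ax}=E_y\,E_b ,
\end{equation}
so $x\in Z$.

\paragraph{The candidate set is finite.} The set $Z$ is the common zero set of the maximal minors of $M(x)$. Only $k+1$ columns of $M(x)$ depend on $x$, and their entries have degree at most $m$. So these minors have degree at most $(k+1)m$. By Fact~\ref{fact:bezout}, it remains to show that $Z$ is finite.

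An infinite algebraic subset of $\C^d$ is unbounded, because its projection to some coordinate is infinite and constructible, hence cofinite. So if $Z$ is infinite, there are $x_\nu\in Z$ with $\lambda_\nu=\norm{x_\nu}_2\to\infty$. Put $u_\nu=x_\nu/\lambda_\nu$. Substituting $t/\lambda_\nu$ for $t$ in~\eqref{eq:pade} gives nonzero pairs $(g_\nu,h_\nu)$ of degree at most $k$ with
\[
g_\nu\,E_{Au_\nu}\equiv h_\nu\,E_{b/\lambda_\nu}\pmod{t^{m+1}} .
\]
Scale each pair so that its coefficient vector has norm $1$, and pass to a subsequence on which the pairs and the $u_\nu$ converge. Since $E_{b/\lambda_\nu}\to1$, we obtain a unit vector $u\in\C^d$ and a nonzero pair $(g,h)$ of degree at most $k$ with
\[
g\,E_{Au}\equiv h\pmod{t^{m+1}} .
\]
As $E_{Au}(0)=1$ and $k\le m$, both $g$ and $h$ are nonzero and have the same lowest term $ct^r$, with $r\le k$. After division by this term they have constant term $1$. They therefore equal $E_z$ and $E_y$ for some $y,z\in\C^k$, padded with zeros if needed. Thus
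\[
E_z\,E_{Au}\equiv E_y\pmod{t^{m-k+1}} .
\]
By~\eqref{eq:newton}, $s_j(Au)+s_j(z)=s_j(y)$ for $1\le j\le m-k$.

The entries of $Au$ lie in the $\Q$-span of the $d$ coordinates of $u$. By Lemma~\ref{lem:main} and~\eqref{eq:m}, at least $n-k$ of them vanish. The corresponding rows of $A$ have rank $d$, so $u=0$. This contradicts $\norm{u}_2=1$. \qed

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}
\paragraph{Correctness.} For real $x$, we have $F(x)=0$ exactly when the columns of $M(x)$ are dependent. So the real zeros of $F$ form the set $Z\cap\R^d$. By Theorem~\ref{thm:finite}, this set has at most $((k+1)m)^d$ elements. A $k$-fit solves an integer linear system of rank $d$, so it is rational and belongs to $X$. Line 4 keeps exactly the $k$-fits.

\paragraph{Running time.} Each of $d$, $k$ and $\log n$ is at most $m$. Line 1 computes at most $(m+1)^d+m$ sums of $n$ integers, each of $m^{O(1)}B$ bits.

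By the multinomial theorem, these sums give the coefficients of the polynomials $s_j(Ax)$. By~\eqref{eq:newton}, the coefficients $e_j$ of $E_y$ satisfy $e_0=1$ and $je_j=-\sum_{i=1}^js_i(y)e_{j-i}$. Line 2 therefore takes $O(m^2)$ operations on polynomials of degree at most $m$ in $d$ variables. Up to sign, the $e_j$ are elementary symmetric functions, so they have integer coefficients of $m^{O(1)}B$ bits.

The polynomial $F$ has degree at most $2(k+1)m$ and integer coefficients of $m^{O(1)}B$ bits. We compute it by evaluating the determinant on a grid of $m^{O(d)}$ integer points and interpolating. By Fact~\ref{fact:solve}, Lines 2--3 take $m^{O(d)}B^{O(1)}$ time in total. This also bounds the bit length of the candidates.

Line 4 sorts $n$ numbers for each of $m^{O(d)}$ candidates. The total time is $n\,m^{O(d)}B^{O(1)}$, which is the stated bound by~\eqref{eq:m}. The second form in Section~\ref{sec:contrib} follows from $d\log\log n\le d^2+(\log\log n)^2$. \qed

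\subsection{Proof of Observation~\ref{obs:limits}}\label{app:limits}
(i) Split the coordinates into $d/2$ planes. In each plane take as rows the $q$ vectors $(\cos\frac{2\pi j}q,\sin\frac{2\pi j}q)$. Let $x$ have, in each plane, one of these vectors multiplied by $\sqrt{2/d}$. These are $q^{d/2}$ unit vectors, and all give the same multiset $Ax$. Take it as $b$.

(ii) Write $\mathrm i=\sqrt{-1}$. For $j\in[r]$, let $D_j=(j^2+1)^j$ and $u_j=(j+\mathrm i)^2/(j^2+1)$, which is a rational point of the unit circle. The argument of $u_j^j$ is $2j\arctan(1/j)\in[\pi/2,2]$. Hence $c_j=-D_j\,\mathrm{Re}(u_j^j)$ is an integer in $[0,D_j]$. Let the multiset $W_j$ contain $D_j$ copies of each of $u_j$ and $\bar u_j$, and $2c_j$ copies of $1$. Its $j$th power sum is zero.

Let $W$ be the multiset of all products $w_1\cdots w_r$ with $w_j\in W_j$. Its power sums are the products of those of the $W_j$, so the first $r$ of them vanish. Its size satisfies $\log|W|\le\sum_j\log(4D_j)=O(r^2\log r)$.

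Use the elements of $W$, viewed in $\Q^2$, as rows. For a unit vector $x$, viewed as a complex number, the row $w$ has value $(w\bar x+\bar wx)/2$. Its $j$th power is a combination of the terms $(w\bar x)^i$ with $|i|\le j$. For $j\le r$, only $i=0$ survives the summation over $W$, so $s_j(Ax)$ is constant on the circle. In particular $s_2(Ax)=n/2>0$, so $A$ has rank $2$. \qed

\section{Handling Noise}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
The number $\Delta=(2dH)^d$ bounds the absolute value of every minor of $A$. Put
\[
\varepsilon=\frac1{16d^2\Delta^{d+3}},\quad \eta=3d\Delta\varepsilon,\quad Q=2^{d^2}\varepsilon^{-d},\quad \sigma=\frac{\varepsilon}{Q\delta},\quad \Gamma_0=3d\Delta Q .
\]

\paragraph{The procedure.} Start with $I=\emptyset$ and repeat the following steps.
\begin{enumerate}
\item By Fact~\ref{fact:lll}, find an integer $1\le q\le Q$ such that $q\sigma b_i$ is within $\varepsilon$ of an integer $p_i$ for every $i\in I$. If $I$ is empty, take $q=1$.
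\item For every $j\in[n]$, look for a fraction $f_j$ with denominator at most $\Delta$ and $|q\sigma b_j-f_j|\le\eta$. Since $\eta<1/(2\Delta^2)$, such a fraction is a continued-fraction convergent of $q\sigma b_j$.
\item If some $j$ has no such fraction, then fail if $|I|=d$, and otherwise add $j$ to $I$ and repeat.
\item If all the fractions exist, then fail if their least common denominator exceeds $\Delta^{d+1}$, and otherwise return $b'=f/(q\sigma)$.
\end{enumerate}
There are at most $d+1$ rounds, so the bounds on time and bit length hold. A returned vector satisfies $\norm{b'-b}_\infty\le\eta/\sigma=\Gamma_0\delta$.

Now fix $x$ and $\pi$ with $\norm{Ax-b_\pi}_\infty\le\delta$. Let $r_j$ be the row matched to $b_j$. In each round put $w_j=q\sigma\,r_j^Tx$, so that $|w_j-q\sigma b_j|\le\varepsilon$.

\paragraph{Step 3 does not fail.} We show by induction that the rows $r_i$, $i\in I$, are independent. Suppose that they are, and that $r_j=\sum_{i\in I}\lambda_ir_i$. By Cramer's rule, $|\lambda_i|\le\Delta$ and the $\lambda_i$ have a common denominator at most $\Delta$. Since $|w_i-p_i|\le2\varepsilon$ for $i\in I$,
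\[
\Bigl|q\sigma b_j-\sum_{i\in I}\lambda_ip_i\Bigr|\le\varepsilon+2d\Delta\varepsilon\le\eta .
\]
So $j$ has a fraction. Hence only indices of rows outside the current span are added, and when $|I|=d$ every index has a fraction.

\paragraph{The rounded vector is exact.} Choose $d$ indices $I^*$ whose rows form a basis. For every other $j$, Cramer's rule gives a relation $c_jr_j+\sum_{i\in I^*}c_ir_i=0$, with integer coefficients of absolute value at most $\Delta$ and $c_j\ne0$. The numbers $w_i$ satisfy the same relation. Therefore
\[
\Bigl|c_jf_j+\sum_{i\in I^*}c_if_i\Bigr|\le(d+1)\Delta(\eta+\varepsilon)\le8d^2\Delta^2\varepsilon<\Delta^{-(d+1)} .
\]
The left side is a rational number with denominator at most $\Delta^{d+1}$, so it is zero.

Let $x'$ solve $r_i^Tx'=f_i$ for $i\in I^*$. The relations give $r_j^Tx'=f_j$ for all $j$, so $f_\pi=Ax'$. The coordinates of $x'$, and hence all the $f_j$, have a common denominator at most $\Delta\cdot\Delta^d$. Thus Step 4 does not fail, and $b'_\pi$ is in the column space of $A$. \qed

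\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
Let $\Delta$ be as above and $\delta_0=2^{-B}/((d+1)\Delta)$. Apply Lemma~\ref{lem:round} for every power of two $\delta$ between $\delta_0$ and $2(dH+2^B)$. There are $O(dB+d\log d)$ such values. Collect the returned vectors $b'$, and add $b'=b$.

For each of them, find all $0$-fits $x'$ of $(A,b')$ by scaling $b'$ to an integer vector and applying Theorem~\ref{thm:time}. For each $x'$, list $\hat x=x'/\norm{x'}_2$, or a standard basis vector if $x'=0$. Pair it with the permutation $\hat\pi$ that matches $A\hat x$ and $b$ in sorted order. The time and the length of the list are as claimed.

Fix $x^*$ and $\pi^*$, and note that $\delta^*\le dH+2^B$. We claim that some collected vector has $b'_{\pi^*}$ in the column space and $\norm{b'-b}_\infty\le2\Gamma_0\delta^*$.
\begin{itemize}
\item If $\delta^*\ge\delta_0$, use the value $\delta\in[\delta^*,2\delta^*)$.
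\item If $\delta^*<\delta_0$, evaluate on $b$ the integer relations from the previous proof. Each result is a multiple of $2^{-B}$ of absolute value at most $(d+1)\Delta\delta^*<2^{-B}$, so it is zero. Hence $b'=b$ works.
\end{itemize}

The vector $x'$ with $Ax'=b'_{\pi^*}$ is therefore found, and $\norm{A(x'-x^*)}_\infty\le(2\Gamma_0+1)\delta^*$. The inverse of a nonsingular $d\times d$ submatrix of $A$ has entries of absolute value at most $\Delta$. Since $\hat x$ is a closest unit vector to $x'$,
\[
\norm{\hat x-x^*}_2\le2\norm{x'-x^*}_2\le2d^2\Delta(2\Gamma_0+1)\delta^* .
\]
Also $\norm{A\hat x-b_{\pi^*}}_\infty\le\delta^*+dH\norm{\hat x-x^*}_2$. Both quantities are at most $\Gamma\delta^*$ for $\Gamma=1+2d^3H\Delta(2\Gamma_0+1)$.

The sorted matching minimizes the $\ell_\infty$ cost, which proves (i). Under the condition in (ii), the entries of $A\hat x$ are in the same strict order as those of $b_{\pi^*}$, so $\hat\pi=\pi^*$. \qed

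\section{Streaming}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
Line 1 of Algorithm~\ref{alg:fits} takes one pass. Lines 2--3 use $m^{O(d)}B^{O(1)}$ time, and hence at most this much memory. This proves (i).

For each $x\in X$, compute a nonzero integer pair $(g,h)$ that satisfies~\eqref{eq:pade}. We claim that $x$ is a $k$-fit if and only if
\begin{equation}\label{eq:test}
g\,E_{Ax}=h\,E_b .
\end{equation}

Suppose that $x$ is a $k$-fit, with $y,z$ as in~\eqref{eq:identity}. Multiplying~\eqref{eq:pade} by $E_z$ and canceling the invertible power series $E_b$ gives $gE_y\equiv hE_z\pmod{t^{m+1}}$. Both sides have degree at most $2k\le m$, so they are equal. Then $E_z(gE_{Ax}-hE_b)=(gE_y-hE_z)E_b=0$, which gives~\eqref{eq:test}.

Conversely, assume~\eqref{eq:test}, so that $g$ and $h$ are both nonzero. Let $G$ be the greatest common divisor of $E_{Ax}$ and $E_b$. Its degree $c$ is the number of nonzero elements that the multisets $Ax$ and $b$ share. Since $E_{Ax}/G$ divides $h$ and $E_b/G$ divides $g$, each multiset has at most $c+k$ nonzero elements. They therefore also share at least $n-c-k$ zeros, and $x$ is a $k$-fit.

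After clearing denominators, \eqref{eq:test} is an identity between integer polynomials of degree at most $2n$, whose coefficients have $n\,m^{O(d)}B^{O(1)}$ bits. We test it at a random point modulo a random prime of $O(\log(nm^dB))$ bits. For a large enough implied constant, a false identity passes with probability at most $1/(n|X|)$. Each side is a stored factor times one factor per row or response, so it can be evaluated during the second pass. A union bound over $X$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
For a finite set $G\subseteq\Z^2$ and an integer $\lambda$, let $G(\lambda)$ be the multiset $\br{s+\lambda t:(s,t)\in G}$.

\begin{lemma}\label{lem:switch}
For every large enough integer $N$ there are sets $G_0,G_1\subseteq(2\Z)^2$ of equal size at most $N^6$, with coordinates of absolute value $N^{O(1)}$, such that $G_0(\lambda)=G_1(\lambda)$ for all $\lambda\in[N]$ and $G_0(0)\ne G_1(0)$.
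\end{lemma}
\begin{proof}
Let $R=N^3$. For $G\subseteq[R]^2$ and $\lambda\in[N]$, the multiset $G(\lambda)$ is determined by at most $(N+1)R$ multiplicities, each at most $R$. So the tuple $(G(1),\dots,G(N))$ takes at most $(R+1)^{N(N+1)R}<2^{R^2}$ values. Two distinct sets $G_0,G_1$ thus have the same tuple, and in particular the same size.

The map $(s,t)\mapsto s-Rt$ is injective on $[R]^2$, so $G_0(-R)\ne G_1(-R)$. Let $\lambda_0\le0$ be the largest nonpositive integer at which the multisets differ. They agree at $\lambda_0+1,\dots,\lambda_0+N$. Replacing each point $(s,t)$ by $2(s+\lambda_0t,\,t)$ proves the lemma.
\end{proof}

Let $r=d-7$, let $U$ be a large integer, and apply the lemma with $N=rU^2$. We reduce from the index problem. Alice holds bits $c_w$ for $w\in[U]^r$, and Bob holds $u\in[U]^r$. If Bob can output $c_u$ with probability $2/3$ after one message from Alice, then the message has $\Omega(U^r)$ bits~\cite{KNR}.

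Bob defines two vectors
\[
x^\pm=\bigl(1,\ u,\ \norm u_2^2,\ \theta,\ \pm1\bigr)\in\Z^d .
\]
He chooses $\theta\in\Z^4$, by the four-square theorem, so that both have norm $N+2$. This is possible because $2+\norm u_2^2+\norm u_2^4\le(N+2)^2$. Let $e_1,\dots,e_d$ be the standard basis. For $w\in[U]^r$ let $\phi_w=(\norm w_2^2,-2w,1,0,\dots,0)$. Then $\phi_w^Tx^\pm=\norm{u-w}_2^2$, which is $0$ for $w=u$ and lies in $[N]$ otherwise.

\paragraph{Alice's items.} For each $w$ and each $(s,t)\in G_{c_w}$, she inserts the row $se_1+t\phi_w$. At both $x^+$ and $x^-$, the values of her rows form the multiset $Y\uplus G_{c_u}(0)$, where
\[
Y=\biguplus_{w\ne u}G_0\bigl(\norm{u-w}_2^2\bigr).
\]
Bob knows $Y$, since it does not depend on her bits.

\paragraph{Bob's items.} He inserts four groups.
\begin{enumerate}
\item Enumerate $G_0(0)=(\sigma_j)_j$ and $G_1(0)=(\sigma'_j)_j$. Insert the rows $\frac{\sigma'_j+\sigma_j}2e_1+\frac{\sigma'_j-\sigma_j}2e_d$ and the responses $Y\uplus G_0(0)\uplus G_1(0)$. These rows give $G_1(0)$ at $x^+$ and $G_0(0)$ at $x^-$.
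\item For each $i\in[d]$, insert the rows $e_i,-e_i$ and the responses $x_i^+,-x_i^+$.
\item Let $K=U^{O(1)}$ be an integer that bounds the absolute values of all numbers inserted so far, whatever Alice's bits are, and put $W=dK^2+1$. Insert the rows $W(3e_1+e_d)$ and $W(3e_1-e_d)$, and the responses $2W$ and $4W$.
\item For each $1<i<d$, insert the row $5W(e_i-x_i^+e_1)$ and the response $0$.
\end{enumerate}

\paragraph{The solution reveals the bit.} The matrix has rank $d$ by group 2. Let $x$ be a $0$-fit. By group 2, both $x_i$ and $-x_i$ are responses. No response is below $-K$, so $x_i$ is an integer with $|x_i|\le K$. Alice's rows and those of groups 1 and 2 thus have absolute values below $W$.

The values of group 4 are multiples of $5W$, and no response exceeds $4W$ in absolute value, so these values are zero. The responses $2W$ and $4W$ must therefore be matched to group 3. This gives $x_1=1$ and $x_d=\pm1$, and then group 4 gives $x\in\br{x^+,x^-}$.

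At both vectors, groups 2--4 produce exactly their own responses. The other rows produce $Y\uplus G_{c_u}(0)\uplus G_1(0)$ at $x^+$, and $Y\uplus G_{c_u}(0)\uplus G_0(0)$ at $x^-$. Since $G_0(0)\ne G_1(0)$, the unique $0$-fit is $x^+$ if $c_u=0$, and $x^-$ if $c_u=1$. Both players multiply their rows by $N+2$, which turns this fit into a unit vector.

Alice runs the streaming algorithm on her items and sends its memory to Bob. He continues the run and reads $c_u$ from the sign of the last coordinate. The instance has $O(U^rN^6)=O(U^{r+12})$ rows and entries of $O(\log U)$ bits. For a given $n$, take $U=\Theta(n^{1/(r+12)})$ and pad with zero rows and zero responses, which does not change the fits. The memory is $\Omega(U^r)=\Omega(n^{1-12/(d+5)})$ bits. \qed

\end{document}
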